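\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{A geometric mean law for the worst-case spectral gap of Stratonovich and nonreversible Langevin samplers on strongly log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study overdamped Langevin dynamics perturbed along $J\nabla V$, for one constant skew-symmetric matrix $J$, either by a single Stratonovich noise or by a nonreversible drift. The potential is $V(x)=x^TSx/2+\psi(x)$, where $S$ is positive definite and $\psi$ is any smooth convex function with bounded Hessian. The matrix $J$ may depend on $S$ and on the Hessian bound, but not otherwise on $\psi$. We determine, up to universal factors, the best spectral gap that can be guaranteed when the Hessian bound is arbitrarily large. For both dynamics it is the geometric mean of the upper half of the spectrum of $S$. This rate can be arbitrarily larger than the rate of pairwise matching, and arbitrarily smaller than the Gaussian rate $\Tr(S)/d$. The lower bound holds for an explicit family of matrices once their amplitude exceeds a threshold, which we do not quantify. The upper bound comes from quadratic functions $\psi$ of rank at most two. All results are in continuous time.
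\end{abstract}

\section{Introduction}

Molecular simulation and Bayesian inference both require averages against a density $\pi\propto e^{-V}$ on $\R^d$. A common way to obtain them is to run the overdamped Langevin dynamics
\begin{equation}\label{OLD}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,
\end{equation}
whose law approaches $\pi$ at a rate given by the spectral gap of its generator. If $V(x)=x^TSx/2$ and $S$ has eigenvalues $s_1\ge\dots\ge s_d>0$, this gap is $s_d$. One flat direction is thus enough to make the sampler slow.

A skew-symmetric matrix $J$ gives two ways of modifying \eqref{OLD} without changing $\pi$. The first is the nonreversible dynamics of Hwang, Hwang-Ma and Sheu \cite{HHS93,HHS05},
\begin{equation}\label{NR}
dX_t=-\nabla V(X_t)\,dt+J\nabla V(X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
The second is the reversible dynamics of Abdulle, Pavliotis and Vilmart \cite{APV},
\begin{equation}\label{ST}
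dX_t=-\nabla V(X_t)\,dt+\sqrt2\,J\nabla V(X_t)\circ d\beta_t+\sqrt2\,dW_t,
\end{equation}
where $\beta$ is a scalar Brownian motion independent of $W$. For quadratic $V$, Leli\`evre, Nier and Pavliotis \cite{LNP} proved that the best gap of \eqref{NR} is $\Tr(S)/d$. For quadratic $V$ and even $d$, Louis, Pavliotis and Vilmart \cite{LPV} matched stiff and soft eigendirections in pairs. They showed that the gap of \eqref{ST} then tends to
\[
\gamma_{\min}=\min_i\,(s_i+s_{d+1-i})
\]
as the amplitude of $J$ grows.

These samplers are meant for non-Gaussian targets, typically
\begin{equation}\label{semi}
V(x)=\tfrac12x^TSx+\psi(x).
\end{equation}
In \cite[Sections 3.2 and 6.3]{LPV}, the matrix $J$ is built from $S$ alone and applied to \eqref{semi}. An acceleration is observed numerically, and its justification is left open. The difficulty is that $\dot x=J\nabla V(x)$ is now a nonlinear Hamiltonian system. Its first integrals govern the gap, and they are in general unknown. We ask how much acceleration can be guaranteed for all convex $\psi$, and which $J$ provides it.

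\subsection*{Our contributions}

Let $\lambda_{\rm R}(V,J)$ and $\lambda_{\rm NR}(V,J)$ be the spectral gaps of \eqref{ST} and \eqref{NR}. For $\kappa\ge1$, let
\[
\mathcal V_\kappa(S)=\{V\in C^\infty(\R^d):\ S\preceq\nabla^2V\preceq\kappa S\}.
\]
The union of these classes consists of the potentials \eqref{semi} with $\psi$ smooth, convex and of bounded Hessian. For $\bullet\in\{{\rm R},{\rm NR}\}$, the best guaranteed rates are
\[
\Gamma_\bullet(S,\kappa)=\sup_{J^T=-J}\ \inf_{V\in\mathcal V_\kappa(S)}\lambda_\bullet(V,J),
\qquad
\Gamma_\bullet(S)=\inf_{\kappa\ge1}\Gamma_\bullet(S,\kappa)=\lim_{\kappa\to\infty}\Gamma_\bullet(S,\kappa).
\]

\begin{theorem}[Geometric mean law]\label{main}
Let $d\ge2$ and $n=\lceil d/2\rceil$. For a symmetric positive definite matrix $S$, put
\[
\gamma(S)=(s_1s_2\cdots s_n)^{1/n}.
\]
Then
\[
\tfrac12\,\gamma(S)\le\Gamma_{\rm R}(S)\le2\,\gamma(S),
\qquad
\tfrac1{11}\,\gamma(S)\le\Gamma_{\rm NR}(S)\le4\,\gamma(S).
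\]
The lower bounds are obtained with the matrices $J_\delta$ of Algorithm \ref{algo} as $\delta\to\infty$.
\end{theorem}

For even $d$ we have $\gamma_{\min}/2\le s_n\le\gamma(S)\le2\Tr(S)/d$, and each of the last two inequalities can be strict by an arbitrarily large factor. The theorem therefore has two consequences.

First, a single Stratonovich noise of large amplitude accelerates every target in the class to a rate that does not deteriorate with the dimension or with the size of $\psi$. This rate can be much larger than what pairwise matching achieves on the Gaussian itself.

Second, the rate $\Tr(S)/d$ is not robust. No matrix chosen without knowledge of $\psi$ retains it in general. Corollary \ref{fragile} gives examples in which a fixed, arbitrarily small relative uncertainty on the Hessian costs the Stratonovich sampler a factor exponential in $d$.

\subsection*{Notation used in the paper}

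We write $\norm{\cdot}$ for the norm of $L^2(\pi)$, and $L^2_0(\pi)$ for the subspace of functions with mean zero. Functions may be complex valued. The adjoint of $\partial_i$ in $L^2(\pi)$ is $\partial_i^\#=-\partial_i+\partial_iV$, and $\nabla^\#Y=\sum_i\partial_i^\#Y_i$ for a vector field $Y$. The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\norm X_F$ is its Frobenius norm.

\subsection*{Outline of this work}

Section \ref{background} defines the gaps and reviews earlier results. Section \ref{results} gives the construction, states the lower and upper bounds in full, and deduces Theorem \ref{main}. The two bounds are proved in Sections \ref{lowerproof} and \ref{upperproof}. Section \ref{conclusions} lists what remains open.

\section{Nonreversible and reversible perturbations}\label{background}

\subsection{Generators and spectral gaps}

Let $V\in\mathcal V_\kappa(S)$, $\mathcal L=-\nabla^\#\nabla$ and $\mathcal A=J\nabla V\cdot\nabla$. Integration by parts gives
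\begin{equation}\label{Aform}
\int(\mathcal Af)\,g\,d\pi=\int\nabla f\cdot J\nabla g\,d\pi .
\end{equation}
The generators of \eqref{NR} and \eqref{ST} are $\mathcal L+\mathcal A$ and $\mathcal L+\mathcal A^2$.

The space $C_c^\infty$ is a core for both. Indeed, let $\mathcal G$ be either generator and let $h\in L^2(\pi)$ be orthogonal to $(1-\mathcal G)C_c^\infty$. Then $h$ is smooth by ellipticity. Take cutoffs $\chi_R=\chi(V/R)$, so that $\mathcal A\chi_R=0$ and $|\nabla\chi_R|^2=O(1/R)$. Testing the equation for $h$ against $\chi_R^2\bar h$ gives $\norm{\chi_Rh}\le\norm{h\nabla\chi_R}$, and hence $h=0$.

We set
\[
\lambda_{\rm R}(V,J)=\inf_{f\in C_c^\infty\setminus\{0\}}\frac{\norm{\nabla f}^2+\norm{\mathcal Af}^2}{\operatorname{Var}_\pi f},
\qquad
\lambda_{\rm NR}(V,J)=-\lim_{t\to\infty}\frac1t\log\norm{P_t},
\]
where $P_t=e^{t(\mathcal L+\mathcal A)}$ and $\norm{P_t}$ is its operator norm on $L^2_0(\pi)$.

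We shall use Wei's form of the Gearhart--Pr\"uss theorem \cite{Wei}. If $\mathcal G$ generates a contraction semigroup on a complex Hilbert space, then
\begin{equation}\label{wei}
\norm{e^{t\mathcal G}}\le5e^{-t\Psi},\qquad
\Psi=\inf\{\norm{(\mathcal G-\mathrm i\omega)f}:\ \omega\in\R,\ f\in D(\mathcal G),\ \norm f=1\}.
\end{equation}

\subsection{Earlier results}

Neither perturbation can decrease the gap \cite{HHS05,APV}. The constructions with explicit rates in \cite{LNP,GM,LPV} rely on the target being Gaussian, and \cite{LNP,LPV} are the works closest to ours. Zhu, Marzouk, Spiliopoulos and Zhang \cite{ZMSZ} carry a Gaussian design over to general targets by replacing $S$ with the Fisher information matrix.

For a fixed flow of growing amplitude, limiting eigenvalues are described by the $H^1$ first integrals or eigenfunctions of the flow \cite{BHN,FHPS}. Related criteria for transport noise appear in \cite{CHV}. Our compactness argument is of the same kind. We apply it to a family of flows with separated time scales, for which the limiting constraints can be exploited without knowing any first integral.

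When $V(p,q)=U(q)+|p|^2/2$ and $J$ is the symplectic matrix, the setting is that of kinetic Langevin dynamics, where explicit rates are known \cite{DMS,CLW}. We borrow from these works the use of test functions that are linear in the momentum. Our potentials have no such product structure. In its place we combine the $L^2$ duality method of H\"ormander \cite{Hor} with an infinitesimal form of Knothe's triangular transport \cite{Kno}. That graded weights produce a triangular structure in the limit is also known in optimal transport \cite{CGS}.

\section{Spectral gap analysis}\label{results}

\subsection{Graded matching in a general dimension}

Take an orthonormal basis $e_1,\dots,e_n,e_1',\dots,e_{d-n}'$ of $\R^d$, with coordinates $p_j=e_j\cdot x$ and $q_j=e_j'\cdot x$. We match $p_j$ with $q_j$ and give each pair its own time scale:
\begin{equation}\label{Jdelta}
J_\delta=\sum_{j=1}^{d-n}\delta^{\,n+1-j}\big(e_j'e_j^T-e_je_j'^{\,T}\big),\qquad\delta\ge1.
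\end{equation}
When $d$ is odd, $p_n$ has no partner. We call the basis \emph{$a$-admissible}, for $a>0$, if for every $m\le n$
\begin{equation}\label{adm}
x^TSx\ge a\,p_m^2\qquad\text{whenever }p_{m+1}=\dots=p_n=0 .
\end{equation}

\begin{theorem}[Lower bound]\label{lower}
Fix an $a$-admissible basis, $\kappa\ge1$ and $\eps>0$. There is $\delta_0$ such that, for all $\delta\ge\delta_0$ and all $V\in\mathcal V_\kappa(S)$, the following hold.
\begin{itemize}
\item[(i)] $\lambda_{\rm R}(V,J_\delta)\ge a/2-\eps$.
\item[(ii)] The dynamics \eqref{NR} with $J=J_\delta$ satisfies $\norm{P_t}\le5e^{-at/11}$ for all $t\ge0$.
\end{itemize}
\end{theorem}

The prefactor in (ii) is universal, so the larger rate is not paid for by a long transient.

The eigenvectors of $S$, paired as in \cite{LPV}, form an $s_n$-admissible basis. Pairwise matching with graded amplitudes therefore keeps a rate of at least $\gamma_{\min}/4-\eps$ on these non-Gaussian targets. One can do better by rotating the stiff half of the basis. The rotation below is the geometric mean decomposition of matrix analysis \cite{JHL}.

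\begin{algorithm}[ht]
\caption{Constructing a graded matching}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} a symmetric positive definite matrix $S$ and an amplitude $\delta\ge1$.
\State Let $F_1$ be spanned by orthonormal eigenvectors for $s_1,\dots,s_n$. Set $T_1(x)=x^TSx$ on $F_1$.
\For{$j=1,\dots,n$}
\State Choose a unit vector $e_j\in F_j$ with $T_j(e_j)=\gamma(S)$.
\State Set $F_{j+1}=F_j\cap e_j^\perp$ and $T_{j+1}(x)=\min_{t\in\R}T_j(x+te_j)$ for $x\in F_{j+1}$.
\EndFor
\State Choose any orthonormal basis $e_1',\dots,e_{d-n}'$ of $F_1^\perp$.
\State \Return the matrix $J_\delta$ in \eqref{Jdelta}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{gmd}
Algorithm \ref{algo} is well defined, and its basis is $\gamma(S)$-admissible.
\end{lemma}

\begin{proof}
Schur's formula gives $\det T_j=T_j(e_j)\det T_{j+1}$. By induction, the eigenvalues of $T_j$ have geometric mean $\gamma(S)$. This number lies between the extreme eigenvalues, so $e_j$ exists. By construction, the minimum of $x^TSx$ over $e_m+\operatorname{span}(e_1,\dots,e_{m-1})$ is $T_m(e_m)=\gamma(S)$. Since $F_1$ is invariant under $S$, adding a vector of $F_1^\perp$ can only increase $x^TSx$. This proves \eqref{adm}.
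\end{proof}

\begin{remark}
The algorithm of \cite{LNP} equalizes the diagonal entries of $S$, whose sum is fixed. Algorithm \ref{algo} equalizes Cholesky pivots, whose product is fixed. Pivots are the curvatures that survive when some coordinates of a log-concave density are integrated out. Each pair needs only one large pivot, which is why half of the spectrum is involved.
\end{remark}

\subsection{An obstruction of rank two}

For $\theta>0$, put $\gamma_\theta=\gamma(S+\theta I)-\theta$. We say that $V$ is a \emph{rank-two modification} of $S$ if it has the form \eqref{semi} with $\psi$ a nonnegative quadratic form of rank at most two.

\begin{theorem}[Upper bound]\label{upper}
Let $J$ be any skew-symmetric matrix, and let $\eps,\theta>0$.
\begin{itemize}
\item[(i)] Put $\kappa=1+\eps+\dfrac{2(1+\eps)^2\gamma_\theta}{\eps\theta}$ and $\mu=2(1+\eps)\gamma_\theta$. There is a rank-two modification $V\in\mathcal V_\kappa(S)$ such that
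\[
\lambda_{\rm R}(V,J)\le\mu\qquad\text{and}\qquad\norm{P_t}\ge1-\sqrt{\mu t/2}\quad\text{for all }t\ge0.
\]
\item[(ii)] Put $\kappa=1+\eps+\dfrac{8(1+\eps)^2\gamma(S)}{\eps s_d}$. There is a rank-two modification $V\in\mathcal V_\kappa(S)$ such that
\[
\lambda_{\rm NR}(V,J)\le4(1+\eps)\gamma(S).
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{lower} and Lemma \ref{gmd} give $\Gamma_{\rm R}(S,\kappa)\ge\gamma(S)/2$ and $\Gamma_{\rm NR}(S,\kappa)\ge\gamma(S)/11$ for every $\kappa$. The values of $\kappa$ in Theorem \ref{upper} do not depend on $J$. Hence $\Gamma_{\rm R}(S)\le2(1+\eps)\gamma_\theta$ and $\Gamma_{\rm NR}(S)\le4(1+\eps)\gamma(S)$. Let $\eps,\theta\to0$.
\end{proof}

The obstruction does not require $\psi$ to be large.

\begin{corollary}\label{fragile}
Let $0<\eps\le1$ and $S=\operatorname{diag}(1,\eta,\dots,\eta)$, with $\eta>0$ small enough in terms of $d$ and $\eps$. Then $\Tr(S)/d\ge1/d$, whereas
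\[
\Gamma_{\rm R}(S,1+5\eps)\le\mu_*:=\frac{2\eps^2}{(1+\eps^2/4)^n-1}.
\]
Moreover, for every $J$ there is $V\in\mathcal V_{1+5\eps}(S)$ with $\norm{P_t}\ge1/2$ for all $t\le1/(2\mu_*)$.
\end{corollary}

\begin{proof}
Define $\theta$ by $(1+1/\theta)^{1/n}=1+\eps^2/4$. As $\eta\to0$ we have $\gamma_\theta/\theta\to\eps^2/4$, so $2\gamma_\theta\le\eps^2\theta$ for small $\eta$. Theorem \ref{upper}(i) then applies with $\kappa\le1+5\eps$ and $\mu\le2\eps^2\theta=\mu_*$.
\end{proof}

\begin{example}
The matrix $S=\operatorname{diag}(1,\eta,\eta,\eta)$, with $\eta\ll1$, is the hard case tested in \cite[Section 6.2]{LPV}. Pairwise matching gives at most $2\eta$, even for $\psi=0$. The optimal nonreversible rate for $\psi=0$ is about $1/4$. By Theorem \ref{main}, both $\Gamma_{\rm R}(S)$ and $\Gamma_{\rm NR}(S)$ are of order $\sqrt\eta$.
\end{example}

\begin{example}
Let $S$ be the discrete Dirichlet Laplacian, which arises for diffusion bridges. Its eigenvalues are $2-2\cos(k\pi/(d+1))$, so $s_d$ is of order $d^{-2}$ while $\gamma(S)\ge2$. For every $d\ge2$ and every smooth convex $\psi$ with bounded Hessian, $\liminf_{\delta\to\infty}\lambda_{\rm R}(V,J_\delta)\ge1$.
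\end{example}

\section{Proof of the lower bound: triangular vector fields}\label{lowerproof}

Fix an $a$-admissible basis and order the coordinates as
\[
(x_1,x_2,x_3,x_4,\dots)=(p_1,q_1,p_2,q_2,\dots).
\]
As $\delta\to\infty$, a slowly decaying function must satisfy one linear constraint for each pair. We first prove Poincar\'e inequalities under these constraints, and derive the constraints in Section \ref{limit}.

Until then we only assume that $\nabla V$ is Lipschitz and that $\nabla^2V\succeq S$ almost everywhere. This covers limits of potentials in $\mathcal V_\kappa(S)$. Let $\Pi_i$ be the conditional expectation under $\pi$ given $x_{\ge i}=(x_i,\dots,x_d)$, so that $\Pi_{d+1}$ is the mean. The density $\rho_i$ of $x_{\ge i}$ is positive and $C^1$, by differentiation under the integral.

\subsection{Triangular fields}

By \eqref{adm}, the function $V-ap_j^2/2$ is convex in $(x_1,\dots,x_{2j-1})$. Marginals of log-concave functions are log-concave \cite{Pre}. Hence the conditional density of $p_j$ given $x_{\ge2j}$ is $e^{-ap_j^2/2}$ times a log-concave function. Such a density has Poincar\'e constant at most $1/a$ \cite{BL}. Therefore
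\begin{equation}\label{condP}
\norm{\zeta-\Pi_{2j}\zeta}^2\le a^{-1}\norm{\partial_{p_j}\zeta}^2
\qquad\text{for functions $\zeta$ of $x_{\ge2j-1}$.}
\end{equation}

We call a complex vector field $Y$ \emph{triangular} if each $Y_i$ is a smooth compactly supported function of $x_{\ge i}$. We say that it has \emph{length} $r$ if $Y_i=0$ for $i>r$.

\begin{lemma}\label{tri}
Every triangular field satisfies
\begin{equation}\label{bochner}
\norm{\nabla^\#Y}^2\ge\sum_{i=1}^d\norm{\partial_iY_i}^2+\int\bar Y^TSY\,d\pi .
\end{equation}
As $Y$ ranges over the triangular fields of length $r$, the functions $\nabla^\#Y$ form a dense subspace of $\ker\Pi_{r+1}$.
\end{lemma}

\begin{proof}
The relation $[\partial_i,\partial_k^\#]=\partial_i\partial_kV$ and two integrations by parts give
\[
\norm{\nabla^\#Y}^2=\sum_{i,k}\int\partial_kY_i\,\overline{\partial_iY_k}\,d\pi+\int\bar Y^T\nabla^2V\,Y\,d\pi .
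\]
If $i\ne k$, one of $\partial_kY_i$ and $\partial_iY_k$ vanishes. This proves \eqref{bochner}.

If $Y$ has length $r$, integration by parts shows that $\nabla^\#Y$ is orthogonal to all functions of $x_{\ge r+1}$. Conversely, let $h\in L^2(\pi)$ be orthogonal to all such $\nabla^\#Y$. Suppose that $h$ depends only on $x_{\ge i}$ for some $i\le r$, which is trivially true for $i=1$. Taking $Y_i$ as the only nonzero component gives
\[
\int h\,\partial_i(Y_i\rho_i)\,dx_{\ge i}=0 .
\]
The products $Y_i\rho_i$ approximate any test function in $C^1$, with supports in a fixed compact set. Thus $\partial_ih=0$. By induction, $h$ depends only on $x_{\ge r+1}$.
\end{proof}

\subsection{Elimination of the soft derivatives}

For $j\le d-n$, let $\mathcal T_j$ be the space of $C^1$ functions of $x_{\ge2j-1}$ which, with their gradients, have at most polynomial growth. For $f\in H^1(\pi)$, put
\[
B_j(f,g)=\int\big(\partial_{q_j}f\,\partial_{p_j}g-\partial_{p_j}f\,\partial_{q_j}g\big)\,d\pi,
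\qquad
D_f^2=\frac1a\sum_{j=1}^n\norm{\partial_{p_j}f}^2 .
\]
The constraint associated with the $j$-th pair is
\begin{equation}
B_j(f,g)=0\qquad\text{for all }g\in\mathcal T_j.\tag{$\mathrm C_j$}
\end{equation}
It allows us to trade a derivative in $q_j$ for a derivative in $p_j$.

\begin{lemma}\label{elim}
Let $f$ satisfy $(\mathrm C_j)$. Let $Y$ be triangular, and write $v=Y_{2j-1}$ and $w=Y_{2j}$. Then
\[
\Big|\int(v\,\partial_{p_j}f+w\,\partial_{q_j}f)\,d\pi\Big|
\le\sqrt{2/a}\,\norm{\partial_{p_j}f}\,\big(\norm{\partial_{p_j}v}^2+\norm{\partial_{q_j}w}^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $p=p_j$ and $q=q_j$. First apply $(\mathrm C_j)$ to compactly supported functions of $x_{\ge2j}$. It follows that $\rho_{2j}\,\Pi_{2j}\partial_pf$ does not depend on $q$. This function is Lebesgue integrable, so $\Pi_{2j}\partial_pf=0$.

Next apply $(\mathrm C_j)$ to $g=pw$. Since $w$ does not depend on $p$, we get $\int w\,\partial_qf\,d\pi=\int p\,\partial_qw\,\partial_pf\,d\pi$. With $\zeta=v+p\,\partial_qw$, the integral in the statement is thus
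\[
\int\zeta\,\partial_pf\,d\pi=\int(\zeta-\Pi_{2j}\zeta)\,\partial_pf\,d\pi .
\]
The claim follows from \eqref{condP}, because $\partial_p\zeta=\partial_pv+\partial_qw$.
\end{proof}

The derivatives of $Y$ in this bound are exactly those controlled by \eqref{bochner}. This is the reason why neither $d$ nor $\kappa$ enters the rate.

\begin{proposition}\label{static}
Let $m\le n$, and let $f\in H^1(\pi)$ satisfy $(\mathrm C_j)$ for all $j<m$.
\begin{itemize}
\item[(a)] We have $\norm{f-\Pi_{2m}f}^2\le2D_f^2$.
\item[(b)] If $2m\le d$, every triangular field of length $2m$ satisfies
\[
\Big|\int f\,\nabla^\#Y\,d\pi-\int Y_{2m}\,\partial_{q_m}f\,d\pi\Big|\le\sqrt2\,D_f\norm{\nabla^\#Y}.
\]
\end{itemize}
If $f$ satisfies $(\mathrm C_j)$ for all $j\le d-n$, then
\begin{equation}\label{poinc}
\operatorname{Var}_\pi f\le2D_f^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $Y$ be triangular of length $2m-1$ or $2m$, and expand
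\[
\int f\,\nabla^\#Y\,d\pi=\sum_i\int Y_i\,\partial_if\,d\pi.
\]
Lemma \ref{elim} bounds the contribution of each pair $j<m$. By \eqref{adm},
\[
\Big|\int Y_{2m-1}\,\partial_{p_m}f\,d\pi\Big|\le a^{-1/2}\norm{\partial_{p_m}f}\Big(\int\bar Y^TSY\,d\pi\Big)^{1/2}.
\]
We add these bounds and use the Cauchy--Schwarz inequality and \eqref{bochner}. For length $2m$ this gives (b). For length $2m-1$ it gives
\begin{equation}\label{dual}
\Big|\int f\,\nabla^\#Y\,d\pi\Big|\le\sqrt2\,D_f\norm{\nabla^\#Y},
\end{equation}
and (a) follows from the density statement in Lemma \ref{tri}.

If $d$ is odd, \eqref{poinc} is (a) with $m=n$. If $d$ is even, Lemma \ref{elim} applies to every pair. Then \eqref{dual} holds for all triangular fields, and density gives \eqref{poinc}.
\end{proof}

\subsection{Oscillating modes}

For the nonreversible dynamics, one of the pairs may carry a nonzero frequency.

\begin{proposition}\label{osc}
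Let $m\le d-n$ and $\omega\in\R\setminus\{0\}$. Suppose that $f\in H^1(\pi)$ satisfies $(\mathrm C_j)$ for all $j<m$, and that
\begin{equation}\label{freq}
B_m(f,g)=\mathrm i\omega\int fg\,d\pi\qquad\text{for all }g\in\mathcal T_m .
\end{equation}
Then $\norm f^2\le\frac{43}4D_f^2$.
\end{proposition}

\begin{proof}
Write $p=p_m$, $q=q_m$, $\Pi=\Pi_{2m}$ and $\rho=\rho_{2m}$, and let a prime denote $\partial_q$. Put $c=\Pi p$, which is a $C^1$ function, and $\nu=|\omega|/\sqrt a$. Take a smooth compactly supported function $u$ of $x_{\ge2m}$, and set
\[
w=u',\qquad h=\Pi\,\partial_q^\#w=-(\rho w)'/\rho .
\]
We estimate $\Pi f$ by testing it against $h+\nu^2u$.

\emph{Step 1: lifting $w$ to a triangular field.} The function $h-\partial_q^\#w$ lies in $\ker\Pi$. By Lemma \ref{tri}, there are triangular fields $Y^k$ of length $2m$ with $Y^k_{2m}=w$ and $\nabla^\#Y^k\to h$ in $L^2(\pi)$. Proposition \ref{static}(b) gives
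\begin{equation}\label{o1}
\Big|\int fh\,d\pi-\int w\,\partial_qf\,d\pi\Big|\le\sqrt2\,D_f\norm h .
\end{equation}
Let $\chi$ be a smooth compactly supported function of $x_{\ge2m}$. Since $\Pi(p-c)=0$,
\[
\int(Y^k_{2m-1}-c'w)\chi\,d\pi=\int(p-c)\chi\,\nabla^\#Y^k\,d\pi\longrightarrow\int(p-c)\chi h\,d\pi=0 .
\]
Hence $\norm{c'w}\le\liminf_k\norm{Y^k_{2m-1}}$. From \eqref{bochner} and \eqref{adm} we obtain $\norm{w'}^2+a\norm{c'w}^2\le\norm h^2$. The conditional variance of $p$ is at most $1/a$ by \eqref{condP}, so
\begin{equation}\label{o2}
\norm{(p-c)w'-c'w}^2\le a^{-1}\norm h^2,\qquad\norm{(p-c)w}^2\le a^{-1}\norm w^2 .
\end{equation}

\emph{Step 2: two test functions.} With $g=(p-c)w$, equation \eqref{freq} reads
\[
\int w\,\partial_qf\,d\pi=\int\big((p-c)w'-c'w\big)\,\partial_pf\,d\pi+\mathrm i\omega\int(f-\Pi f)(p-c)w\,d\pi .
\]
By \eqref{o2} and Proposition \ref{static}(a), the right-hand side has modulus at most $D_f\norm h+\sqrt2\,\nu D_f\norm w$. With $g=u$, equation \eqref{freq} gives $\nu^2|\int fu\,d\pi|\le\nu D_f\norm w$. Together with \eqref{o1}, these bounds yield
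\[
\Big|\int f\,(h+\nu^2u)\,d\pi\Big|\le(1+\sqrt2)D_f\big(\norm h+\nu\norm w\big).
\]
Since $\int h\bar u\,d\pi=\norm w^2$, we have $\norm{h+\nu^2u}^2\ge\norm h^2+2\nu^2\norm w^2$. Therefore
\begin{equation}\label{o3}
\Big|\int\Pi f\,(h+\nu^2u)\,d\pi\Big|\le(1+\sqrt2)\sqrt{3/2}\;D_f\,\norm{h+\nu^2u}.
\end{equation}

\emph{Step 3: density.} We claim that the functions $h+\nu^2u$ are dense in $L^2(\rho)$. Let $\varphi\in L^2(\rho)$ annihilate them. For almost every value of $x_{\ge2m+1}$, we then have
\[
(\rho\varphi)''=(\rho'\varphi)'+\nu^2\rho\varphi
\]
as distributions in $q$. It follows that $\varphi$ is locally $H^1$ in $q$ and that $(\rho\varphi')'=\nu^2\rho\varphi$. Testing against $\chi^2\bar\varphi$, for a real cutoff $\chi(q)$, gives
\[
\nu^2\int\chi^2|\varphi|^2\rho\,dq\le\int(\chi')^2|\varphi|^2\rho\,dq.
\]
Letting $\chi\to1$ with $\chi'\to0$ uniformly, we find $\varphi=0$.

Thus \eqref{o3} gives $\norm{\Pi f}^2\le\frac32(1+\sqrt2)^2D_f^2\le\frac{35}4D_f^2$. Adding the bound of Proposition \ref{static}(a) completes the proof.
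\end{proof}

\subsection{Passage to large amplitude}\label{limit}

\begin{proof}[Proof of Theorem \ref{lower}]
For (ii), by \eqref{wei} it is enough to show that $\Psi\ge a/11$ for $\mathcal L+\mathcal A$ on $L^2_0(\pi)$. Suppose that either this bound or (i) fails along sequences $\delta_k\to\infty$ and $V_k\in\mathcal V_\kappa(S)$. We give the index $k$ to all objects associated with $V_k$ and $J_{\delta_k}$.

There are then functions $f_k\in C_c^\infty+\mathbb C$, of mean zero and norm one in $L^2(\pi_k)$, such that
\begin{equation}\label{badR}
\norm{\nabla f_k}_k^2+\norm{\mathcal A_kf_k}_k^2\le a/2-\eps
\end{equation}
in case (i), and
\begin{equation}\label{badNR}
\norm{(\mathcal L_k+\mathcal A_k-\mathrm i\omega_k)f_k}_k\le a/11\quad\text{for some }\omega_k\in\R
\end{equation}
in case (ii). In both cases $\norm{\nabla f_k}_k^2\le\Lambda$, where $\Lambda$ is $a/2-\eps$ or $a/11$ respectively. For \eqref{badNR}, this follows by taking the real part of the inner product with $f_k$.

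\emph{Compactness.} After a translation and the addition of a constant, $V_k(0)=0$ and $\nabla V_k(0)=0$. Along a subsequence, $V_k\to V$ in $C^1_{\rm loc}$, where $\nabla V$ is Lipschitz and $\nabla^2V\succeq S$ almost everywhere. The densities $\pi_k$ converge locally uniformly to $\pi$, and $\pi_k(x)\le Ce^{-s_d|x|^2/2}$. Moreover,
\[
s_d\norm{xf_k}_k^2\le\int|f_k|^2\,x\cdot\nabla V_k\,d\pi_k\le d+2\sqrt\Lambda\,\norm{xf_k}_k,
\]
so $\norm{xf_k}_k$ is bounded. By Rellich's theorem, there are a further subsequence and $f\in H^1(\pi)$ such that, in $L^2(dx)$,
\[
f_k\sqrt{\pi_k}\to f\sqrt\pi\ \text{ strongly},\qquad
\nabla f_k\sqrt{\pi_k}\to\nabla f\sqrt\pi\ \text{ weakly}.
\]
In particular $\int f\,d\pi=0$, $\norm f=1$ and $D_f^2\le\Lambda/a$.

\emph{The constraints.} Let $g\in\mathcal T_j$. By \eqref{Aform},
\[
\int(\mathcal A_kf_k)\,g\,d\pi_k=\sum_l\delta_k^{\,n+1-l}B_{l,k}(f_k,g).
\]
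The terms with $l<j$ vanish, because $g$ does not depend on the earlier pairs. Each $B_{l,k}(f_k,g)$ converges to $B_l(f,g)$. Hence
\begin{equation}\label{lead}
\delta_k^{-(n+1-j)}\int(\mathcal A_kf_k)\,g\,d\pi_k\longrightarrow B_j(f,g).
\end{equation}

\emph{Case (i).} By \eqref{badR}, the integral in \eqref{lead} is bounded. So $f$ satisfies every $(\mathrm C_j)$, and \eqref{poinc} gives $1\le2\Lambda/a<1$. This is a contradiction.

\emph{Case (ii).} The integrals $\int(\mathcal L_kf_k)g\,d\pi_k=-\int\nabla f_k\cdot\nabla g\,d\pi_k$ are bounded. Thus \eqref{badNR} and \eqref{lead} give
\[
\mathrm i\,\omega_k\delta_k^{-(n+1-j)}\int f_kg\,d\pi_k\longrightarrow B_j(f,g)\qquad\text{for }g\in\mathcal T_j .
\]
Along a subsequence, $\omega_k\delta_k^{-(n+1-j)}\to\omega^{(j)}\in[-\infty,\infty]$ for each $j\le d-n$.

If all $\omega^{(j)}$ vanish, then $f$ satisfies every $(\mathrm C_j)$ and \eqref{poinc} applies. Otherwise, let $m$ be the first index with $\omega^{(m)}\ne0$, so that $(\mathrm C_j)$ holds for $j<m$. If $\omega^{(m)}$ is finite, Proposition \ref{osc} applies. If it is infinite, then $\int fg\,d\pi=0$ for all $g\in\mathcal T_m$. In that case $\Pi_{2m}f=0$ and Proposition \ref{static}(a) applies.

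Each alternative yields $1\le\frac{43}4D_f^2\le\frac{43}{44}$, which is again a contradiction.
\end{proof}

\section{Proof of the upper bound: singular value estimates}\label{upperproof}

We work in the variable $y=S^{1/2}x$, and write $J$ again for the skew-symmetric matrix $S^{1/2}JS^{1/2}$. The potential $V=y^TQy/2$ belongs to $\mathcal V_\kappa(S)$ exactly when $I\preceq Q\preceq\kappa I$. In these coordinates $\mathcal A=JQy\cdot\nabla$, the Dirichlet form of $\mathcal L$ is
\[
\mathcal E(f,g)=\int\nabla f^TS\nabla g\,d\pi,
\]
and the drift of \eqref{NR} is $-(S-J)Qy$. Our aim is to choose $Q$ so that a slow line or plane decouples from the other directions.

\subsection{Two preliminary facts}

Let $k\in\{1,2\}$, and let $N,L\in\R^{d\times k}$ satisfy $N^TN=N^TL=I_k$. Put
\begin{equation}\label{Q}
Q=I+\eps^{-1}ZZ^T,\qquad Z=\eps N+(1+\eps)(L-N).
\end{equation}
This defines a rank-two modification. Since $N^T(L-N)=0$, we have $Z^TN=\eps I_k$, and hence
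\begin{equation}\label{Qprop}
QN=(1+\eps)L,\qquad I\preceq Q\preceq\Big(1+\eps+\frac{(1+\eps)^2}{\eps}\norm{L-N}_F^2\Big)I .
\end{equation}

The second fact turns a bound on all planes into a bound on a Frobenius norm.

\begin{lemma}\label{frob}
Let $G$ be symmetric positive definite, $\Omega$ skew-symmetric and $r>0$. Suppose that
\begin{equation}\label{planes}
2r\,(u^T\Omega w)^2\le u^TGu+w^TGw\qquad\text{for all orthonormal }u,w\in\R^d .
\end{equation}
Then there is a symmetric matrix $C$ with $\Tr C=0$ and $\norm{G^{-1/2}(\Omega-C)}_F^2\le d/r$.
\end{lemma}

\begin{proof}
We may assume that $G=\operatorname{diag}(g_1,\dots,g_d)$. Apply \eqref{planes} with $u$ the $i$-th basis vector and $w$ proportional to $(\Omega_{ij}/(g_i+g_j))_j$, if this vector is nonzero. We find
\[
\sum_j\frac{\Omega_{ij}^2}{g_i+g_j}\le\frac1{2r}\qquad\text{for every }i.
\]
The matrix $C_{ij}=\Omega_{ij}(g_j-g_i)/(g_i+g_j)$ is symmetric with zero diagonal, and
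\[
\norm{G^{-1/2}(\Omega-C)}_F^2=\sum_{i,j}\frac{4g_i\Omega_{ij}^2}{(g_i+g_j)^2}=2\sum_{i,j}\frac{\Omega_{ij}^2}{g_i+g_j}\le\frac dr.\qedhere
\]
\end{proof}

We also use three classical results of matrix analysis.
\begin{itemize}
\item[(M1)] The product of any $m$ eigenvalues of $MX$, counted with multiplicity, has modulus at most $\prod_{i\le m}\sigma_i(M)\sigma_i(X)$ \cite[Section 3.3]{HJ}.
\item[(M2)] If two nonincreasing nonnegative sequences satisfy $\prod_{i\le m}\alpha_i\le\prod_{i\le m}\beta_i$ for all $m$, then $\sum_i\alpha_i\le\sum_i\beta_i$ \cite[Section 3.3]{HJ}.
\item[(M3)] If $A+A^T$ is positive definite and $C$ is symmetric, then $AC$ and $C$ have the same number of eigenvalues with positive real part \cite{OS}.
\end{itemize}

\subsection{A slow first integral}

\begin{proposition}\label{plane}
Let $J$ be skew-symmetric and $T$ symmetric positive definite, both of size $2n$. There are $N,L\in\R^{2n\times2}$ such that, with $K=L^TJL$,
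\[
N^TN=N^TL=I_2,\qquad JL=NK,\qquad\Tr(L^TTL)\le2\gamma(T).
\]
\end{proposition}

\begin{proof}
The conclusion bounds $N$ and $L$, and so passes to limits in $J$. We may thus assume that $J$ is invertible. Put $\Omega=J^{-1}$ and $G=\Omega^TT\Omega$.

Let $N=(u,w)$ have orthonormal columns with $u^T\Omega w\ne0$. The matrix $L=\Omega N(N^T\Omega N)^{-1}$ satisfies the required identities, and
\[
\Tr(L^TTL)=\frac{u^TGu+w^TGw}{(u^T\Omega w)^2}.
\]
Let $2r>0$ be the minimum of this quotient, and write $\gamma=\gamma(T)$. We must show that $r\le\gamma$.

Condition \eqref{planes} holds by the definition of $r$. Take $C$ from Lemma \ref{frob}, and set $X=G^{-1/2}(\Omega-C)$ and $M=\Omega^{-1}G^{1/2}$. Then
\[
\norm X_F^2\le2n/r,\qquad MM^T=T,\qquad MX=I-\Omega^{-1}C .
\]
By transposition, the polynomial $\det(C-z\Omega)$ is even in $z$. The eigenvalues of $MX$ are therefore $1\pm z_1,\dots,1\pm z_n$, with $\operatorname{Re}z_i\ge0$. Put $t_i=\min(\operatorname{Re}z_i,1)$, labelled so that $t_1\le\dots\le t_n$. Then $|1\pm z_i|\ge1\pm t_i$.

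Let $b=\prod_i(1+t_i)^{2/n}\ge1$, and consider the two nonincreasing sequences
\[
\alpha=\big(\underbrace{b,\dots,b}_{n},(1-t_1)^2,\dots,(1-t_n)^2\big),\qquad
\beta_i=\gamma\,\sigma_i(X)^2 .
\]
For $m\ge n$, the product of the $m$ largest eigenvalues of $T$ is at most $\gamma^m$. Hence (M1) gives $\prod_{i\le m}\alpha_i\le\prod_{i\le m}\beta_i$ for $m\ge n$. For $m<n$ the same inequality follows from the case $m=n$, because $\alpha_1=\dots=\alpha_n$ and $\beta$ is nonincreasing. By (M2),
\[
\sum_i\alpha_i\le\gamma\norm X_F^2\le2n\gamma/r .
\]
On the other hand, $b\ge1+\log b$ and $2\log(1+t)\ge2t-t^2$ for $t\ge0$. Thus
\[
\sum_i\alpha_i\ge\sum_{i=1}^n\big(1+2\log(1+t_i)+(1-t_i)^2\big)\ge2n .
\]
We conclude that $r\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(i)]
We construct a rank-two modification $Q\preceq\kappa I$ and a nonconstant real polynomial $f$ with
\begin{equation}\label{slow}
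\mathcal Af=0,\qquad\mathcal E(f,f)\le\mu\operatorname{Var}_\pi f .
\end{equation}

\emph{Even dimension.} Apply Proposition \ref{plane} with $T=S+\theta I$. Since $\norm L_F^2=2+\norm{L-N}_F^2$, we obtain
\begin{equation}\label{budget}
\Tr(L^TSL)+\theta\norm{L-N}_F^2\le2\gamma_\theta .
\end{equation}
Define $Q$ by \eqref{Q}. Then $Q\preceq\kappa I$ by \eqref{Qprop}. Let $\xi=L^Ty$ and $f=|\xi|^2$. We have $L^TJQ=KN^TQ=(1+\eps)KL^T$, and $K$ is skew-symmetric. Therefore
\[
\mathcal Af=2(1+\eps)\,\xi^TK\xi=0 .
\]
Under $\pi$, the vector $\xi$ is a centred Gaussian with covariance $L^TQ^{-1}L=I_2/(1+\eps)$. Hence
\[
\operatorname{Var}_\pi f=\frac4{(1+\eps)^2},\qquad\mathcal E(f,f)=\frac{4\Tr(L^TSL)}{1+\eps},
\]
and \eqref{slow} follows from \eqref{budget}.

\emph{Odd dimension.} Append a zero row and column to $S$ and to $J$. This does not change $\gamma_\theta$, and Proposition \ref{plane} again gives \eqref{budget}.

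If $K\ne0$, then $K$ is invertible, and the last row of $N=JLK^{-1}$ vanishes. Deleting the last rows of $N$ and $L$ preserves the identities of Proposition \ref{plane} and the bound \eqref{budget}. We then conclude as in even dimension.

If $K=0$, then $JL=0$. Choose a unit vector $c\in\R^2$ such that $\ell=Lc$ has last entry zero. Then $|\ell|\ge|N^T\ell|=1$ and $\ell^TS\ell\le2\gamma_\theta$. So \eqref{slow} holds with $Q=I$ and $f=\ell\cdot y$.

\emph{Conclusion.} Polynomials belong to the form domain, so \eqref{slow} gives $\lambda_{\rm R}\le\mu$. Now centre $f$ and normalize it in $L^2(\pi)$. Since $\mathcal A$ is antisymmetric and $\mathcal Af=0$,
\[
\frac d{dt}\langle P_tf,f\rangle=-\mathcal E(P_tf,f),\qquad\int_0^\infty\mathcal E(P_tf,P_tf)\,dt\le\frac12 .
\]
The Cauchy--Schwarz inequality gives $\langle P_tf,f\rangle\ge1-\sqrt{\mu t/2}$.
\end{proof}

\subsection{A slow eigenvalue of the nonreversible dynamics}

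A long transient does not by itself bound the asymptotic rate of a nonnormal semigroup. For part (ii) we therefore exhibit an eigenvalue.

\begin{proof}[Proof of Theorem \ref{upper}(ii)]
Put $A=S-J$, and write $R=A^{-1}=G+\Omega$ with $G$ symmetric and $\Omega$ skew-symmetric. Then $G=RSR^T=R^TSR$ is positive definite. Let $r>0$ be the minimum of
\[
k^{-1}\Tr\big((N^TRN)^{-1}\big)
\]
over $k\in\{1,2\}$ and $N\in\R^{d\times k}$ with $N^TN=I_k$. We claim that $r\le4\gamma(S)$.

The case $k=1$ gives $G\preceq I/r$. For $k=2$ and $N=(u,w)$,
\[
2r\le\Tr\big((N^TRN)^{-1}\big)=\frac{u^TGu+w^TGw}{\det(N^TGN)+(u^T\Omega w)^2},
\]
so \eqref{planes} holds. Take $C$ from Lemma \ref{frob}. Choose $\tau\in\{-1,1\}$ so that $\tau C$ has at least $n$ nonpositive eigenvalues. The matrix $R_\tau=G+\tau\Omega$ is $R$ or $R^T$, so its inverse has symmetric part $S$. Set
\[
X=G^{-1/2}(R_\tau-\tau C),\qquad M=R_\tau^{-1}G^{1/2}.
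\]
Then $MM^T=S$ and $MX=I-R_\tau^{-1}(\tau C)$. Since $\Tr(\Omega-C)=0$,
\[
\norm X_F^2=\Tr G+\norm{G^{-1/2}(\Omega-C)}_F^2\le2d/r .
\]
By (M3), at least $n$ eigenvalues of $MX$ have real part at least one. By (M1) and the inequality of arithmetic and geometric means,
\[
1\le\gamma(S)\Big(\prod_{i\le n}\sigma_i(X)^2\Big)^{1/n}\le\frac{\gamma(S)\norm X_F^2}{n}\le\frac{4\gamma(S)}r .
\]
This proves the claim.

Let $N$ attain the minimum, and put $L=RN(N^TRN)^{-1}$. Then $N^TL=I_k$ and $AL=N(N^TRN)^{-1}$. It follows that $\Tr(L^TSL)=\Tr(L^TAL)=kr$, and so
\[
\norm{L-N}_F^2\le\norm L_F^2\le8\gamma(S)/s_d .
\]
By \eqref{Qprop}, the matrix $Q$ in \eqref{Q} satisfies $I\preceq Q\preceq\kappa I$ and
\[
AQN=(1+\eps)N(N^TRN)^{-1}.
\]
Thus $AQ$ has an eigenvalue $z$ with $\operatorname{Re}z\le(1+\eps)r$. If $\ell$ is a corresponding left eigenvector, the centred function $f=\ell^Ty$ satisfies $P_tf=e^{-zt}f$. Hence $\lambda_{\rm NR}\le4(1+\eps)\gamma(S)$.
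\end{proof}

\section{Conclusions}\label{conclusions}

We considered potentials made of a positive definite quadratic part and a smooth convex remainder with bounded Hessian. When the Hessian bound is arbitrarily large, the best rate that one skew-symmetric matrix can guarantee is, up to universal factors, the geometric mean of the upper half of the spectrum of the quadratic part. This holds for a single Stratonovich noise and for a nonreversible drift. For convex remainders and large graded amplitudes, it justifies building the perturbation from the quadratic part, as proposed in \cite{LPV}. It also identifies the limit of that approach.

Three questions remain. First, the threshold $\delta_0$ in Theorem \ref{lower} comes from compactness and may depend on $S$ and $\kappa$. An explicit bound would be needed before drawing conclusions about the cost of a discretization. Second, for a fixed $\kappa$ close to one, our lower and upper bounds on $\Gamma_\bullet(S,\kappa)$ need not match. Third, Theorem \ref{upper} concerns a matrix chosen before $\psi$ is known. We do not know whether a single matrix tuned to the whole potential can always reach a rate of order $\Tr(S)/d$.

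\end{document}
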